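# Optimally Stable $k$-Sparse Matrix Pursuit

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $k$-support matrix norm was proposed as a compromise between sparsity and algorithmic stability, with one budget $k$ shared by all columns. We ask what the best possible compromise is, and answer this for least squares with $N$ samples and $d$ bounded features. Among deterministic learners with at most $k$ non-zero entries and excess risk $\gamma$, the best uniform stability has order $\sqrt{\log d/(\gamma kN)}$, provided that $k\le\sqrt d$ and that $k$ and $N$ are large enough for the accuracy. The lower bound is a no-free-lunch theorem that needs no structural assumption on the learner. The upper bound shows that a learner of fixed sparsity can still become arbitrarily stable, by using part of the sample as a source of randomness. Dense or randomized learners reach the faster rate $1/N$. The stability of $k$-support matrix pursuit itself does not improve with $N$ at all.

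**Keywords:** $k$-support norm, sparsity, uniform stability, no-free-lunch theorem.

## 1 Introduction

Lai *et al.* [11] estimate a matrix $W\in\mathbb R^{d\times n}$ by $k$-support matrix pursuit:

$$\min_W\ \frac\lambda2\big(\|W\|_k^{sp}\big)^2+\frac12\|A-BW\|_F^2. \tag{1}$$

The unit ball of $\|\cdot\|_k^{sp}$ is the convex hull of the matrices with at most $k$ non-zero entries and Frobenius norm at most one [1]. When the $N$ rows of $(B,A)$ are training samples, (1) is a regression problem with $d$ features and $n$ tasks.

A main argument for (1) in [11] is that $k$ balances sparsity against algorithmic stability in the sense of Xu *et al.* [18]. This raises a question: *how stable can a learner be if its whole output matrix has only $k$ non-zero entries?* We measure stability by the largest change $\beta$ in the loss at a test point when one training sample is replaced. Table 1 compares the available approaches.

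**Table 1.** Five deterministic learners with excess risk $\gamma$, in the range of Theorem 1.

| | $\ell_1$-norm | $k$-support | Entropy penalty | Block averaging | Algorithm 1 |
|---|---|---|---|---|---|
| **Non-zeros** | data dependent | data dependent | dense | $\le k$ | $\le k$ |
| **Stability** | $\ge1-\gamma$ | $\ge1-\gamma$ | $O\big(\frac{\log d}{\gamma N}\big)$ | $O\big(\frac n{\gamma k}\big)$ | $\Theta\big(\sqrt{\frac{\log d}{\gamma kN}}\big)$ |

Strongly convex penalties, such as the squared Frobenius norm or the negative entropy, give stability of order $1/N$ [3]. However, their solutions are dense.

The $\ell_1$-norm promotes sparsity, but Xu *et al.* [18] proved that its stability does not tend to zero. Their theorem concerns algorithms that *identify redundant features*, that is, discard duplicates of a selected feature. It does not cover a learner that is only required to have few non-zero entries.

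Greedy methods reach excess risk $\gamma$ with $O(1/\gamma)$ non-zero entries per column, which is optimal [14]. Averaging over subsamples stabilizes any bounded learner [7,15], so one can average greedy solutions from about $\gamma k/n$ disjoint blocks. However, each block uses part of the budget, and for fixed $k$ the guarantee does not improve with $N$.

Stable nonlinear approximation [5] studies Lipschitz dependence on the target for a fixed model class. In our problem a replaced sample changes $B$ as well as $A$.

To our knowledge, it was not known whether the stability of an accurate deterministic learner can tend to zero at fixed $k$, or how fast. Our contributions are as follows.

1) We prove that every accurate deterministic $k$-sparse learner has $\beta\gtrsim\sqrt{\log(d/k)/(\gamma kN)}$ for large $N$. At fixed $k$, none reaches the rate $o(N^{-1/2})$ that the classical generalization bound [3] requires.

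2) We construct a learner that matches this bound up to an absolute constant. Its stability is sufficient for the sharper generalization bound of [8].

3) We show that (1) has $\beta\ge1-\gamma$, as the $\ell_1$-norm does, and that applying one learner to each column separately loses a factor $\sqrt n$.

## 2 Stable $k$-Sparse Matrix Pursuit

### 2.1 Problem Definition and Overview

A sample is a row $z=(x,y)\in[-1,1]^d\times[-1,1]^n$, and its loss is $\ell(W;z)=\frac1n\|y-W^Tx\|_2^2$. For a distribution $P$ of samples, let $R_P(W)=\mathbb E\,\ell(W;z)$. Let $\mathcal W$ be the set of matrices whose columns have $\ell_1$-norm at most one. We write $\|W\|_1$ for the entrywise $\ell_1$-norm.

A *learner* is a measurable deterministic map from datasets $S=(z_1,\dots,z_N)$ to matrices $W(S)$, which need not lie in $\mathcal W$. Two datasets are *neighbors* if they differ in one row. A learner is

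- **$k$-sparse** if $W(S)$ always has at most $k$ non-zero entries;
- **$\beta$-stable** if $|\ell(W(S);z)-\ell(W(S');z)|\le\beta$ for all neighbors $S,S'$ and all $z$;
- **$\gamma$-accurate** if $\mathbb E_{S\sim P^N}R_P(W(S))\le\min_{\mathcal W}R_P+\gamma$ for every $P$.

Let $\beta^*$ be the infimum of $\beta$ over all $k$-sparse, $\gamma$-accurate learners. Logarithms are natural. The letter $C$ and the symbol $O(\cdot)$ refer to absolute constants.

**Theorem 1.** *There is a constant $C$ such that, whenever $k\le\sqrt d$, $\ Cn/k\le\gamma\le1/8$ and $N\ge Ck(\log d)^2/\gamma^2$,*

$$\frac1C\sqrt{\frac{\log d}{\gamma kN}}\ \le\ \beta^*\ \le\ C\sqrt{\frac{\log d}{\gamma kN}}.$$

The condition $\gamma\gtrsim n/k$ is the usual cost of sparsity alone [14]. Theorem 1 combines Theorems 2 and 3 below, each of which holds in a wider range.

### 2.2 A No-Free-Lunch Theorem

Let $\log^*d$ be the number of times $\exp$ must be applied to $1$ to reach at least $d$.

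**Theorem 2.** *Let $n\le d$, $\ d\ge120k$ and $0<\gamma\le1/8$. Every $k$-sparse, $\gamma$-accurate, $\beta$-stable learner satisfies*

$$\beta\ \ge\ \min\left\{\frac1{20}\sqrt{\frac{\log(d/(16k))}{\gamma kN}},\ \ \frac1{4k\log^*d}\right\}.$$

The proof uses the following distributions. Give each task its own group of $\lfloor d/n\rfloor$ features, and let $j(i)$ be the task of feature $i$. Leftover features are always zero. Given a parameter $b_i\in[0,1]$ for each grouped feature, a row from $P_b$ is drawn as follows.

- With probability $1-8\gamma$, the row is zero.
- Otherwise $y$ is uniform on $\{\pm1\}^n$. Independently for each $i$, we set $x_i=y_{j(i)}$ with probability $b_i$ and $x_i=0$ otherwise.

**Justification.** Two lemmas give Theorem 2. All proofs are in the supplementary material.

The first lemma finds a distribution on which the learner must rely on features that it rarely selects. It adapts the fixed point method used for replicability in [4,6].

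**Lemma 1.** *Under the assumptions of Theorem 2, write $W_i=W(S)_{i,j(i)}$. There are a parameter $b$ and a set $I$ of features such that, for $S\sim P_b^N$,*

$$\Pr(W_i>0)\le16k/d\quad(i\in I),\qquad\sum_{i\in I}\mathbb E\,(W_i)_+\ge n/2.$$

The second lemma shows that such a selection must be sensitive to the individual samples. Let $S^t$ denote $S$ with its $t$th row independently resampled.

**Lemma 2.** *Let $S$ have independent, finitely valued rows. Let $f=(f_i)_{i\in I}$ be non-negative functions of $S$, where $|I|\le d$ and $d\ge3$. Suppose that*

*(1) at most $k$ of them are non-zero at any $S$, and $\sum_i\mathbb Ef_i\ge2k$;*

*(2) $\Pr(f_i>0)\le p\le e^{-2}$ for each $i$;*

*(3) replacing one row changes each $f_i$ by at most $1/(2\log^*d)$.*

*Then $\sum_t\mathbb E\|f(S)-f(S^t)\|_2^2\ge\frac k6\log\frac1p$.*

### 2.3 A Procedure That Attains the Bound

By Lemma 1, a sparse learner must sometimes choose its features by chance, and the sample is its only source of chance. Our procedure fits a dense model on one half of the rows. It then rounds that model with random seeds extracted from the other half.

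Assume that $k\le nd$, $\ n/k\le\gamma\le1/16$ and $N\ge Ck(\log d)^2/\gamma^2$ for a large constant $C$. Put

$$D=2d,\qquad\eta=\frac{\gamma}{\log D},\qquad s=\Big\lfloor\frac kn\Big\rfloor-1,\qquad N_1=\Big\lfloor\frac N2\Big\rfloor,\qquad m=\Big\lfloor\frac N{4k}\Big\rfloor.$$

Write $\bar x=(x,-x)$, and let $\Delta$ be the probability simplex in $\mathbb R^D$. A vector $v=(v^+,v^-)\in\mathbb R^D$ represents the column $v^+-v^-$.

**Dense fit.** For task $j$, let

$$u_j=\arg\min_{u\in\Delta}\ \frac1{N_1}\sum_{t\le N_1}\big(y_{tj}-\langle\bar x_t,u\rangle\big)^2+\eta\sum_iu_i\log u_i. \tag{2}$$

**Rounding.** Take $D$ independent unit-rate Poisson processes. Given a positive $u\in\Delta$, divide the arrival times of process $i$ by $u_i$. Let $T_1\le T_2$ be the two earliest resulting times, and let $T_1$ come from process $i_1$. Set

$$q(u)=(1-T_1/T_2)\,e_{i_1}. \tag{3}$$

The choice of $i_1$ is correlated sampling [10] in its Poisson form [12]. The factor $1-T_1/T_2$ vanishes where that choice changes. We draw $M$ independent copies of the map $q$ once and then fix them. Here $M$ is the least power of two above $CD\log(D/\gamma)/\gamma^2$, with $C$ as required by Lemma 4. Since $\gamma\ge1/d$, we have $\log M=O(\log d)$.

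**Seeds.** Fix a binary linear code with $M$ words, written as a multiplicative group $\mathcal C\subset\{\pm1\}^m$, in which every word other than $\mathbf 1$ has at least $m/4$ negative entries. A random linear code fails this with probability at most $Me^{-m/8}<1$. Label the fixed rounding maps as $q_c$, $c\in\mathcal C$.

A *block* consists of $m$ pairs of rows. Comparing the two rows of each pair lexicographically gives $\xi\in\{-1,0,1\}^m$, where $0$ means that they are equal. This is von Neumann's device [17]. The seed is the codeword most correlated with $\xi$, weighted by its margin:

$$\Gamma_c(\xi)=\frac12\min_{c'\in\mathcal C\setminus\{c\}}\langle c-c',\xi\rangle,\qquad h_c(\xi)=\min\Big\{1,\frac{\Gamma_c(\xi)_+}{g}\Big\},\qquad g=\Big\lfloor\frac1{64}\sqrt{\frac{\gamma m}{\log2M}}\Big\rfloor. \tag{4}$$

The assumption on $N$ ensures that $g\ge1$.

If almost all rows are equal, they supply too little randomness. In that case it suffices to fit the repeated row, and Lines 6–8 move gradually to this fit.

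**Algorithm 1.** Stable $k$-sparse matrix pursuit

```
Input: S, k, γ, the code and the maps q_c.
1. From the last N − N_1 rows, give each task s blocks, all disjoint.
2. For j = 1, ..., n
3.    Compute u_j by (2). Let r be the average over the blocks ξ
      of task j of  Σ_c h_c(ξ) q_c(u_j).
4.    Let v = r / max{‖r‖_1, 1/12}. Column j of Q is v⁺ − v⁻.
5. End For
6. Let z* be a most frequent row, and α the fraction of rows unequal to z*.
7. Let V minimize the loss on z* over columns of ℓ1-norm at most 1,
   using only one feature of largest magnitude in z*.
8. Let ω = min{1, (2 − α/(2γ))_+}.
Output: W = ωV + (1 − ω)Q.
```

Given its fixed tables, the procedure solves one convex program per column and performs polynomially many further operations.

**Theorem 3.** *Under the assumptions of this subsection, the maps $q_c$ can be fixed so that Algorithm 1 is $k$-sparse, $O(\gamma)$-accurate and $O\big(\sqrt{\log d/(\gamma kN)}\big)$-stable.*

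**Justification.** Each component needs one lemma. Let $\mathcal U=\{u\in\Delta:\min_iu_i\ge e^{-8/\eta}/D\}$.

**Lemma 3.** *The solution of (2) lies in $\mathcal U$. On neighboring datasets, the solutions satisfy $\|u-u'\|_1\le8/(\eta N_1)$ and $\|\log u-\log u'\|_\infty\le32/(\eta^{3/2}N_1)$.*

**Lemma 4.** *Each $q_c(u)$ has at most one non-zero entry, which lies in $[0,1]$, and $\|q_c(u)-q_c(u')\|_1\le4\|\log u-\log u'\|_\infty$. The maps can be fixed so that*

$$\Big\|\frac1M\sum_cq_c(u)-\frac u2\Big\|_1\le\gamma\qquad\text{for all }u\in\mathcal U.$$

Lemma 5 is the key step. It extracts $\log_2M$ bits while losing only a factor $\sqrt{\log M}$ in the margin.

**Lemma 5.** *At most one $h_c(\xi)$ is non-zero, and changing one entry of $\xi$ changes $(h_c)_{c\in\mathcal C}$ by at most $4/g$ in $\ell_1$-norm. If the entries of $\xi$ are independent with $\Pr(\xi_t=1)=\Pr(\xi_t=-1)=\nu/2$ and $\nu\ge\gamma$, then there is $\theta\in[\frac12,1]$ with $\mathbb Eh_c=\theta/M$ for all $c$.*

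## 3 Applications to Matrix Pursuit

### 3.1 The $k$-Support Norm and Other Solvers

The zero matrix has $\beta=0$ and $\gamma=1$. In terms of $\beta+\gamma$, problem (1) does no better. The proof uses duplicated features, as in [18], and $k=1$ is the case of the $\ell_1$-norm.

**Proposition 1.** *Let $k\le n\lfloor d/2\rfloor$, and let $\lambda>0$ not depend on the data. If a learner that returns a minimizer of (1) is $\beta$-stable and $\gamma$-accurate, then $\beta+\gamma\ge1$.*

Algorithm 1 may fit poorly on exceptional datasets, such as those where all margins vanish. This cannot be avoided: at fixed $k$, a sparse solver that fits every dataset cannot have vanishing stability.

**Proposition 2.** *Let $n=1$ and $d\ge2k$. Suppose that on every dataset the mean training loss of a $k$-sparse learner is within $1/3$ of its minimum over $\mathcal W$. Then $\beta\ge1/(8k)$, for every $N$.*

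### 3.2 Column Independence and Random Coins

Lai *et al.* [11] argue against treating the columns independently. Theorem 2 supports one version of this argument. Suppose that a $k$-sparse learner applies the same single-task learner to each column. Taking identical columns shows that the single-task learner is $\lfloor k/n\rfloor$-sparse, with the same $\beta$ and $\gamma$. In the range of Theorem 1 it follows that

$$\beta\gtrsim\sqrt{\frac{n\log d}{\gamma kN}},$$

which is $\sqrt n$ times the optimum. Algorithm 1 avoids this loss by giving different columns different rows for their seeds. The gain does not require related tasks.

The slow rate is a cost of being both sparse and deterministic. By Lemma 3, the dense fit alone is $O(\log d/(\gamma N))$-stable. If random coins are allowed, set $\omega=0$ and replace $(h_c(\xi))_c$ in each block by the indicator of an independent uniform codeword. The proof of Theorem 3 then gives a $k$-sparse, $O(\gamma)$-accurate learner that is $O((\log d/\gamma)^{3/2}/N)$-stable for every outcome of the coins.

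## 4 Conclusions and Future Work

We determined the best uniform stability of a deterministic learner with $k$ non-zero entries, up to absolute constants, in the range of Theorem 1. It decays like $N^{-1/2}$, and it depends on the total budget $k$ rather than on the budget per column. The $k$-support regularizer does not attain it.

Algorithm 1 uses the order of the rows, and we do not know whether a permutation-invariant learner can match it. The exact rate for smaller $N$, or for $k$ comparable to $d$, also remains open. Our results concern the worst case, and we have not evaluated the algorithm experimentally.

# Supplementary Material

We begin with two facts that are used more than once.

First, let $W,W'$ be the outputs of a $\beta$-stable learner on neighboring datasets. Subtracting the loss differences at $(x,y)$ and $(x,-y)$ gives the first inequality below. Averaging its square over uniform sign vectors $x,y$ gives the second:

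$$|x^T(W-W')y|\le n\beta/2,\qquad\|W-W'\|_F\le n\beta/2. \tag{5}$$

Second, let $F:[0,1]^e\to\mathbb R^e$ be continuous and let $p\in\mathbb R$. Apply Brouwer's theorem to $b\mapsto b+p\mathbf 1-F(b)$, clipped entrywise to $[0,1]$. A fixed point satisfies

$$b_i>0\ \Rightarrow\ F_i(b)\le p,\qquad b_i<1\ \Rightarrow\ F_i(b)\ge p. \tag{6}$$

## A The Lower Bound

*Proof of Lemma 1.* The function $F_i(b)=\Pr_{S\sim P_b^N}(W_i>0)$ is a polynomial in $b$, and $\sum_iF_i(b)\le k$. Take $b$ as in (6) with $p=16k/d$, and let $I=\{i:b_i>0\}$. This gives the first claim.

Call a task *bad* if $b_i<1$ throughout its group. A bad task contributes at least $p\lfloor d/n\rfloor\ge8k/n$ to $\sum_iF_i(b)$, so at most $n/8$ tasks are bad. Every other task is predicted exactly by one feature. Using zero columns for the bad tasks gives $\min_{\mathcal W}R_{P_b}\le\gamma$.

On a non-zero row, $(y_j-\langle w,x\rangle)^2=(1-y_j\langle w,x\rangle)^2$. Also, the conditional mean of $y_jx_i$ is $b_i$ if $j=j(i)$ and zero otherwise. Accuracy and Jensen's inequality therefore give

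$$2\gamma\ \ge\ \mathbb E\,R_{P_b}(W(S))\ \ge\ 8\gamma\Big(1-\frac1n\sum_ib_i\,\mathbb EW_i\Big)^2.$$

Hence $\sum_{i\in I}\mathbb E(W_i)_+\ge\sum_ib_i\,\mathbb EW_i\ge n/2$. ■

*Proof of Lemma 2.* For a positive function $G$ of $S$, let $\operatorname{Ent}G=\mathbb E[G\log G]-\mathbb EG\log\mathbb EG$. For any $U$ with $\mathbb Ee^U\le1$,

$$\mathbb E[GU]\ \le\ \operatorname{Ent}G\ \le\ \frac12\sum_t\mathbb E\Big[\big(G(S)-G(S^t)\big)\log\frac{G(S)}{G(S^t)}\Big]. \tag{7}$$

The left inequality is the duality formula for entropy. The right one is subadditivity of entropy, combined with $\operatorname{Ent}G\le\operatorname{Cov}(G,\log G)$ in each row [2, Chapter 4].

We cannot take $G=f_i^2$, because the logarithm is unbounded near zero. We therefore smooth it. Let $\rho=1/(2\log^*d)$, $\ \tau_0=\tau_1=1$ and $\tau_{l+2}=e^{\tau_l}$. Define

$$\varphi(1-l\rho)=\rho/\tau_l\quad(l=0,1,\dots),\qquad\varphi(a)=\rho+a-1\quad(a\ge1),$$

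with linear interpolation between the nodes. Then $\varphi$ is positive, non-decreasing and 1-Lipschitz. Moreover $\varphi(0)=\rho/\tau_{2\log^*d}\le1/d$, and $\varphi(a)^2\ge2\varphi(a)-1\ge2a-3$.

Let $a'<a\le a'+\rho$, and put $\phi=\varphi(a)$ and $\phi'=\varphi(a')$. We claim that

$$(\phi^2-\phi'^2)\log\frac{\phi^2}{\phi'^2}\ \le\ (\phi-\phi')^2\Big(4+2\log\frac{\phi}{\phi'}\Big)\ \le\ 6(a-a')^2. \tag{8}$$

The first inequality follows from $\phi'\log(\phi/\phi')\le\phi-\phi'$. For the second there are two cases.

- **Case 1: $a>1$.** Then $\phi'\ge\rho$ and $\phi\le\phi'+\rho$, so $\phi/\phi'\le2$. Also $\phi-\phi'\le a-a'$.
- **Case 2: $1-(l+1)\rho<a\le1-l\rho$ with $l\ge0$.** The slope of $\varphi$ to the left of $a$ is at most $1/\tau_l$, and $\phi/\phi'\le\tau_{l+2}=e^{\tau_l}$. The claim follows from $(4+2\tau_l)/\tau_l^2\le6$.

Take $G_i=\varphi(f_i)^2$. By (7), (8) and assumption (3),

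$$\sum_i\operatorname{Ent}G_i\le3\sum_t\mathbb E\|f(S)-f(S^t)\|_2^2.$$

For the other direction, let $\Lambda=\log(1/p)\ge2$ and $U_i=\Lambda\mathbb 1\{f_i>0\}-\log2$. Then $\mathbb Ee^{U_i}\le1$. By assumption (1),

$$\sum_i\mathbb E\big[G_i\mathbb 1\{f_i>0\}\big]\ge2\sum_i\mathbb Ef_i-3k\ge k.$$

Since $G_i\le1/d^2$ where $f_i=0$, (7) gives

$$\sum_i\operatorname{Ent}G_i\ge(\Lambda-\log2)k-\frac{\log2}d\ge\frac{\Lambda k}2.$$

The two bounds prove the lemma. ■

*Proof of Theorem 2.* We may assume that $\beta\le1/(4k\log^*d)$. Take $b$ and $I$ from Lemma 1, and set $f_i=\frac{4k}n(W_i)_+$. By (5), $\|f(S)-f(S')\|_2\le2k\beta$ for neighbors $S,S'$. Thus Lemma 2 applies with $p=16k/d\le e^{-2}$.

The datasets $S$ and $S^t$ coincide if both versions of row $t$ are zero, so they differ with probability at most $16\gamma$. Therefore

$$\frac k6\log\frac d{16k}\le16\gamma N(2k\beta)^2,$$

that is, $\beta^2\ge\log(d/(16k))/(384\gamma kN)$. ■

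## B The Upper Bound

*Proof of Lemma 3.* Let $\hat L$ be the empirical loss in (2), and let $H=N_1^{-1}\sum_{t\le N_1}\bar x_t\bar x_t^T$. The minimizer is positive, and $\eta\log u+\nabla\hat L(u)$ is a constant vector. Since $\|\nabla\hat L\|_\infty\le4$ on $\Delta$, we get $u\in\mathcal U$.

Let $\delta=u'-u$ and $\epsilon=\nabla\hat L'(u')-\nabla\hat L(u')$, where $\hat L'$ belongs to the neighboring dataset. Then $\|\epsilon\|_\infty\le8/N_1$, and for some scalar $\kappa$,

$$\eta(\log u'-\log u)=-2H\delta-\epsilon+\kappa\mathbf 1. \tag{9}$$

Take the inner product with $\delta$. Pinsker's inequality gives $\langle\delta,\log u'-\log u\rangle\ge\|\delta\|_1^2$, so

$$\eta\|\delta\|_1^2+2\delta^TH\delta\le\|\epsilon\|_\infty\|\delta\|_1.$$

Hence $\|\delta\|_1\le\|\epsilon\|_\infty/\eta$ and $\delta^TH\delta\le\|\epsilon\|_\infty^2/(8\eta)$. As $H_{ii}\le1$, we have $\|H\delta\|_\infty^2\le\delta^TH\delta$, and so $\|2H\delta+\epsilon\|_\infty\le2\|\epsilon\|_\infty/\sqrt\eta$.

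The left side of (9) has a non-negative entry and a non-positive entry. Thus $|\kappa|\le\|2H\delta+\epsilon\|_\infty$, and the last claim follows. ■

*Proof of Lemma 4.* Let $t_i$ be the first scaled arrival of process $i$, and let $t_i'$ be the earliest of all other scaled arrivals. Then $q(u)_i=(1-t_i/t_i')_+$, and at most one entry is positive. Passing from $u$ to $u'$ changes $\log(t_i/t_i')$ by at most $2\|\log u-\log u'\|_\infty$. The function $a\mapsto(1-e^a)_+$ is 1-Lipschitz, and at most two entries change. This proves the Lipschitz bound.

For fixed $u$, the scaled arrivals form a unit-rate Poisson process with independent labels of law $u$. So $T_1/T_2$ is uniform on $[0,1]$ and independent of $i_1$, and $\mathbb Eq(u)=u/2$.

We now argue as Newman does [13]. On $\mathcal U$, each $\log u_i$ lies in an interval of length at most $9\log D/\gamma$. Hence $\mathcal U$ has a $\gamma/8$-net in the metric $\|\log u-\log u'\|_\infty$ with at most $(1+72\log D/\gamma^2)^D$ points.

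Write $\bar q=M^{-1}\sum_cq_c$. For a net point $u$ and $\sigma\in\{\pm1\}^D$, Hoeffding's inequality gives

$$\Pr\big(\langle\sigma,\bar q(u)-u/2\rangle>\gamma/4\big)\le e^{-M\gamma^2/32}.$$

By the choice of $M$ and a union bound, with positive probability $\|\bar q(u)-u/2\|_1\le\gamma/4$ on the whole net. Passing to any point of $\mathcal U$ adds at most $\gamma/2+(e^{\gamma/8}-1)/2\le3\gamma/4$. ■

*Proof of Lemma 5.* We have $\Gamma_c>0$ exactly when $c$ is the unique maximizer of $\langle c,\xi\rangle$. Changing one entry of $\xi$ changes each $\Gamma_c$ by at most 2. This proves the first two claims.

Write $\Gamma=\Gamma_{\mathbf 1}$. Since $\mathcal C$ is a group, $\Gamma_c(\xi)=\Gamma(c\odot\xi)$, where $\odot$ is the entrywise product. Thus all $\Gamma_c$ have the same law. At least one of them is non-negative, so $\mu:=\Pr(\Gamma\ge0)\ge1/M$. It remains to show that

$$\Pr(0\le\Gamma<g)\le\mu/2, \tag{10}$$

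because then $\mathbb Eh_c\ge\Pr(\Gamma\ge g)\ge1/(2M)$.

We use the monotonicity of decoding regions, as in [16], and bound their boundary by their correlation with $\sum_t\xi_t$, as in [9]. Note that

$$\Gamma(\xi)=\min_{c\ne\mathbf 1}\sum_{t:\,c_t=-1}\xi_t$$

is integer-valued and non-decreasing in each entry. Hence $\psi=\min\{1,(\Gamma+1)_+/g\}$ is also non-decreasing. Let $\xi^{t,\pm}$ be $\xi$ with entry $t$ set to $\pm1$. Then

$$\mathbb E[\xi_t\psi]=\frac\nu2\,\mathbb E\big[\psi(\xi^{t,+})-\psi(\xi^{t,-})\big]\ge\frac\nu2\,\mathbb E\big[\psi(\xi)-\psi(\xi^{t,-})\big],$$

and the last difference is always non-negative.

Suppose that $0\le\Gamma(\xi)<g$, and let $c$ attain the minimum. The entries $\xi_t$ with $c_t=-1$ number at least $m/4$ and have a non-negative sum, so at least $m/8$ of them are non-negative. Setting any one of these to $-1$ lowers $\Gamma$ by at least 1, and so lowers $\psi$ by at least $1/g$. With $X=\sum_t\xi_t$, we obtain

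$$\frac{\nu m}{16g}\Pr(0\le\Gamma<g)\ \le\ \mathbb E[X\psi]\ \le\ \mu\,\mathbb E\big[\,|X|\ \big|\ \Gamma\ge0\big]. \tag{11}$$

For $0<a\le1$ we have $\mathbb Ee^{a|X|}\le2e^{\nu ma^2}$. By Jensen's inequality, the conditional mean in (11) is at most $\nu ma+(\log2M)/a$. The choice $a=\sqrt{\log(2M)/(\nu m)}\le1$ gives

$$\Pr(0\le\Gamma<g)\le32g\mu\sqrt{\frac{\log2M}{\nu m}}.$$

By (4) and $\nu\ge\gamma$, this proves (10). ■

*Proof of Theorem 3.* Fix the maps of Lemma 4. Note that $ns\ge k/2$, so $1/s\le2\gamma$.

**Sparsity.** Each block contributes at most one non-zero entry to $Q$, and $V$ has at most one per column. The total is at most $n(s+1)\le k$.

**Stability.** The matrices $V,Q,W$ lie in $\mathcal W$, where $|\ell(W;z)-\ell(W';z)|\le\frac4n\|W-W'\|_1$.

Replacing a row changes $\omega$ by at most $1/(2\gamma N)$. If $\omega>0$ on both datasets, then $\alpha<1/4$ on both, so they share $z^*$ and $V$. If $\omega=0$ on one of them, its $V$ is irrelevant. In all cases,

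$$\|W-W'\|_1\le\frac n{\gamma N}+\|Q-Q'\|_1.$$

The normalization in Line 4 is 24-Lipschitz in $\ell_1$-norm. By Lemma 5, a row in a block changes $r$ for only one task, by at most $4/(gs)$. By Lemmas 3 and 4, one of the first $N_1$ rows changes $r$ for each task by at most $128/(\eta^{3/2}N_1)$. Therefore

$$\beta=O\Big(\frac1{\gamma N}+\frac1{gk}+\frac{(\log d/\gamma)^{3/2}}N\Big).$$

Since $1/g=O\big(\sqrt{k\log d/(\gamma N)}\big)$ and $N\ge k(\log d)^2/\gamma^2$, each term is $O\big(\sqrt{\log d/(\gamma kN)}\big)$.

**Accuracy.** Write $\mathcal E(W)=R_P(W)-\min_{\mathcal W}R_P$, which lies in $[0,4]$ on $\mathcal W$. By convexity,

$$\mathcal E(W)\le\omega\,\mathcal E(V)+(1-\omega)\,\mathcal E(Q).$$

For task $j$, the empirical and true risks differ on the unit $\ell_1$-ball by at most four times the largest entrywise error of the empirical second-moment matrix of $(x,y_j)$. By Hoeffding's inequality and a union bound, this uniform deviation has mean $O(\sqrt{\log d/N})=O(\gamma)$, for $N$ rows and for $N_1$ rows.

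If $\omega>0$, then $V$ is optimal on all but a fraction $4\gamma$ of the rows, so its empirical excess loss is at most $16\gamma$. Hence $\mathbb E[\omega\,\mathcal E(V)]=O(\gamma)$. Likewise $u_j$ has empirical excess loss at most $\eta\log D=\gamma$, so its expected excess risk is $O(\gamma)$.

It remains to bound $\mathbb E[(1-\omega)\mathcal E(Q)]$. Let $\nu$ be the probability that two independent rows differ.

*Case 1: $\nu<\gamma$.* The squared masses of the atoms of $P$ sum to $1-\nu$, so some atom has mass above $1-\gamma$. Chebyshev's inequality gives $\Pr(\alpha>2\gamma)\le1/(\gamma N)\le\gamma$. Thus $\mathbb E[(1-\omega)\mathcal E(Q)]\le4\gamma$.

*Case 2: $\nu\ge\gamma$.* Fix a task $j$ and condition on the first $N_1$ rows, which fixes $u=u_j$. Let $L(v)=\mathbb E_P(y_j-\langle\bar x,v\rangle)^2$ and $\|v\|_P^2=\mathbb E_P\langle\bar x,v\rangle^2$. Then

$$L(v)-L(u)=\Phi(v-u)+\|v-u\|_P^2,$$

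where $\Phi$ is linear and $|\Phi(\cdot)|\le4\|\cdot\|_P\le4\|\cdot\|_1$.

The vector $r$ is an average of $s$ independent non-negative vectors of $\ell_1$-norm at most one. By Lemma 5, $\mathbb Er=\theta\bar q(u)$. Put $Z=\|r\|_1$ and $Y=r-Zu$, both linear in $r$. Lemma 4 and independence give

$$\mathbb EZ\ge\tfrac12\big(\tfrac12-\gamma\big)\ge\tfrac16,\qquad\operatorname{Var}Z\le\tfrac1s,\qquad\|\mathbb EY\|_1\le2\gamma,\qquad\mathbb E\|Y\|_P^2\le4\gamma^2+\tfrac4s.$$

Let $\tilde Z=\max\{Z,1/12\}$. Then $v-u=Y/\tilde Z$ unless $Z<1/12$. That event has probability $O(1/s)$, and all quantities involved are bounded on it. Hence

$$\mathbb EL(v)-L(u)\le\mathbb E\big[\Phi(Y)/\tilde Z\big]+144\,\mathbb E\|Y\|_P^2+O(1/s).$$

Finally, $|1/\tilde Z-1/\mathbb EZ|\le72|Z-\mathbb EZ|$, so the Cauchy–Schwarz inequality gives

$$\mathbb E\big[\Phi(Y)/\tilde Z\big]\le6|\Phi(\mathbb EY)|+288\sqrt{\mathbb E\|Y\|_P^2\operatorname{Var}Z}=O(\gamma+1/s).$$

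Thus $\mathbb EL(v)-L(u)=O(\gamma)$. Averaging over the first $N_1$ rows and over the tasks gives $\mathbb E\,\mathcal E(Q)=O(\gamma)$. ■

*Proof of Theorem 1.* For the upper bound, apply Theorem 3 with $\gamma$ divided by a suitable absolute constant.

For the lower bound, we may take $C\ge32$. Then $k\ge256$ and $d\ge k^2$, so $d\ge120k$ and $d/(16k)\ge d^{1/4}$. The assumption on $N$ makes the first term in Theorem 2 at most $1/(20k\sqrt{\log d})$. Since $\log^*d\le5\sqrt{\log d}$, it is the smaller of the two terms, and the claim follows. ■

## C Proofs for Section 3

*Proof of Proposition 1.* The description of the unit ball gives $\|W\|_k^{sp}\ge\|W\|_1/\sqrt k$. Equality holds if $W$ is constant on at least $k$ entries and zero elsewhere, since $W$ is then an average of such matrices with exactly $k$ non-zero entries.

Let $T$ be a set of features with $n|T|\ge k$. Let $S_T$ consist of $N-1$ rows $(\mathbf 1,\mathbf 1)$ and the row $(\mathbf 1_T,\mathbf 1)$. If column $j$ of $W$ has $\ell_1$-norm $a_j$, the objective in (1) is at least

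$$\frac\lambda{2k}\Big(\sum_ja_j\Big)^2+\frac N2\sum_j(1-a_j)_+^2.$$

The only stationary point of this convex function is $a_j=a:=N/(N+\lambda n/k)$ for all $j$. The matrix with all columns equal to $a\mathbf 1_T/|T|$ attains the resulting bound. Therefore every minimizer has columns of $\ell_1$-norm $a$ that predict $a$ on every row. The last row forces these columns to be supported on $T$.

For disjoint $T$ and $T'$ of size $\lfloor d/2\rfloor$, the datasets $S_T$ and $S_{T'}$ are neighbors. Their outputs have losses $(1-a)^2$ and $1$ at $(\mathbf 1_T,\mathbf 1)$, so $\beta\ge1-(1-a)^2$. Taking $T$ to be all features, and $P$ the point mass at $(\mathbf 1,\mathbf 1)$, gives $\gamma\ge(1-a)^2$. ■

*Proof of Proposition 2.* For $a\in\{0,\dots,N\}^{2k}$, form a dataset in which all responses equal 1. Feature $i\le2k$ equals 1 in the first $a_i$ rows, and all other feature values are zero. Let $w(a)$ be the first $2k$ entries of the output. By (5), changing one $a_i$ by 1 changes $w(a)$ by at most $\beta/2$ in $\ell_1$-norm.

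For $b\in[0,1]^{2k}$, round the entries of $Nb$ independently and without bias to adjacent integers $a_i$, and let $F(b)=\mathbb Ew(a)$. This function is continuous. Take $b$ as in (6) with $p=1/(8k)$, and fix any rounding $a$ of positive probability. Then $\|w(a)-F(b)\|_1\le k\beta$.

Suppose that $k\beta<1/8$. Since $w(a)$ has at least $k$ zero entries, some $F_i(b)$ is less than $p$. For that feature $b_i=1$ and $a_i=N$, so zero training loss is attainable in $\mathcal W$.

On the other hand, every feature with $a_i>0$ has $b_i>0$, and thus $F_i(b)\le p$. The learner's prediction on each row is therefore at most $2kp+k\beta<3/8$. Its training loss exceeds $25/64>1/3$, a contradiction. ■
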